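# The bipartite induced subgraph polytope of planar graphs with few nodes of high degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

The node-weighted bipartite induced subgraph problem is polynomial in planar graphs of maximum degree three and NP-hard in general planar graphs. We ask how its difficulty grows with the number $k$ of nodes of degree at least four, when the degrees of these nodes are not bounded. For an $n$-node planar graph, enumeration gives an algorithm with running time $2^kn^{O(1)}$ and an extended formulation of that size. We show that the base 2 is optimal, even when the $k$ nodes lie on the boundary of one region. This holds unconditionally for linear extended formulations, and under the Strong Exponential Time Hypothesis for algorithms. Both bounds come from one construction. It turns any CNF formula in $k$ variables into a planar graph of polynomial size, with exactly $k$ such nodes, whose polytope has a face projecting onto the convex hull of the satisfying assignments.

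*Keywords:* Bipartite induced subgraph; Polytope; Planar graph; Extended formulation; Parameterized complexity

## 1. Introduction

Consider a graph $G=(V,E)$ with a weight $c(v)$ on each node. The *bipartite induced subgraph problem* (BISP) asks for a heaviest set of nodes that induces no odd cycle. We write $P(G)$ for the convex hull of the incidence vectors of all node sets that induce bipartite subgraphs.

In planar graphs the problem changes character between degrees three and four. Motivated by via minimization in circuit layout, Choi, Nakajima and Rim [6] proved that the cardinality version is polynomial for maximum degree three and NP-hard for maximum degree four. Baïou and Barahona [1] extended the positive result to arbitrary weights.

The facets of $P(G)$ were studied by Barahona and Mahjoub [5] and by Fouilhoux and Mahjoub [12]. The Branch-and-Cut algorithm of [12] uses two families of inequalities beyond cliques and odd cycles, and both have planar support. Path-cycles have no node of degree greater than three. Lifted wheels have at most one, their hub. Borrowing this word, we call every node of degree at least four a *hub*. Our question is how complicated $P(G)$ can be when $G$ is planar with $n$ nodes and $k$ hubs.

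Deciding which hubs to keep reduces the problem to $2^k$ polynomial cases. One might expect planarity to bring the exponent down to about $\sqrt k$. Such a gain is known for the cardinality version when the parameter is the number of deleted nodes [16]. Marx, Pilipczuk and Pilipczuk [18] list further instances of this *square root phenomenon*, among them 3-colouring with the number of hubs as parameter.

We prove that there is no gain for the weighted BISP, not even in the base of the exponential.

- For every CNF formula in $k$ variables, the convex hull of its satisfying assignments is a projection of a face of $P(G)$, for a planar graph $G$ of polynomial size with exactly $k$ hubs (Corollary 3.6).
- If $G$ is planar, then $P(G)$ has a linear extended formulation of size $O(2^kn^3)$ (Theorem 2.1). For no $\varepsilon>0$ can this be improved to $(2-\varepsilon)^kn^{O(1)}$ (Theorem 4.1).
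- Under the Strong Exponential Time Hypothesis, the weighted BISP in planar graphs cannot be solved in time $(2-\varepsilon)^kn^{O(1)}$. Under the Exponential Time Hypothesis, it cannot be solved in time $n^{O(\sqrt k)}$ (Theorem 4.2).

In our graphs all hubs lie on the boundary of one region. Their degrees grow with the formula, and the weights are polynomially bounded but not uniform.

The closest earlier result that we know concerns the planar Steiner tree problem with $k$ terminals. In [18] it is shown that, under the Exponential Time Hypothesis, this problem has no $2^{o(k)}n^{O(1)}$ algorithm. That reduction lets one bit cross a group of bits by using extra terminals and a graph of exponential size, and it does not determine the base of the exponential. Moreover, the planar Steiner tree problem can be solved in time $n^{O(\sqrt k)}$ for polynomial weights [18], and in polynomial time when the terminals lie on one region [9]. Our main ingredient is a crossing of polynomial size, in which one bit passes through any number of integer signals and no additional hub is needed.

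Section 2 gives the upper bound, which is a routine extension of the degree three case. Section 3 contains the construction, and Section 4 derives the lower bounds. We end this section with notation and three standard facts.

The graph $G$ is always simple, while auxiliary graphs may have loops and parallel edges. The set of edges or arcs incident with a node $v$ is denoted by $\delta(v)$. We speak of the *regions* of a plane graph, and reserve the words *face* and *vertex* for polytopes. Clauses are nonempty and contain no variable twice. The truth value of a clause $C$ at $\xi\in\{0,1\}^k$ is $C(\xi)\in\{0,1\}$.

The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of inequalities in a linear system whose solution set projects onto $P$.

- **(F1)** If $F$ is a face of $P$, then $\operatorname{xc}(F)\le\operatorname{xc}(P)$.
- **(F2)** The convex hull of polytopes $P_1,\dots,P_t$ has extension complexity at most $\sum_i(\operatorname{xc}(P_i)+1)$ [2].
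- **(F3)** If the affine functions $g_i$ are nonnegative on $P$ and the points $x^j$ lie in $P$, then the matrix $(g_i(x^j))$ is a sum of at most $\operatorname{xc}(P)+1$ nonnegative matrices of rank one [19].

## 2. An extended formulation of $P(G)$

At a node of degree at most three, deleting the node can be traded for deleting one edge. This is the reason why the case $k=0$ is polynomial [1,6], and we use it here in polyhedral form. We also use the fact that the cut polytope of an $n$-node planar graph has an explicit extended formulation of size $O(n^3)$ [3,4].

**Theorem 2.1.** *Let $G$ be a planar graph with $n$ nodes and $k$ hubs. Then $\operatorname{xc}(P(G))=O(2^kn^3)$, and the BISP in $G$ can be solved by $2^k$ linear programs of polynomial size.*

**Proof.** Let $H$ be the set of hubs. For $R\subseteq H$, let $F_R$ be the face of $P(G)$ on which $x=0$ on $R$ and $x=1$ on $H\setminus R$. Consider a vector $z$ in the cut polytope of $G-R$, and a variable $y(v,e)\ge0$ for each edge $e$ of $G-R$ and each endnode $v\notin H$ of $e$. We claim that a vector $x$ with the prescribed values on $H$ lies in $F_R$ if and only if, for some such $y$ and $z$,

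$$
z(e)+\sum_{v\in e\setminus H}y(v,e)\ge1\quad\text{for every edge } e \text{ of } G-R, \tag{1}
$$

$$
0\le x(v)\le 1-\sum_{e}y(v,e)\quad\text{for every } v\notin H. \tag{2}
$$

Let $x$ be a vertex of $F_R$, and properly 2-colour the nodes with $x(v)=1$. The remaining nodes of $G-R$ have degree at most three. Colour them one at a time, giving each node $v$ a colour that appears on at most one of its previously coloured neighbours. If such a neighbour exists, put $y(v,e)=1$ for the edge $e$ leading to it. Let all other entries of $y$ be zero, and let $z$ be the cut between the colour classes. Then (1) and (2) hold.

Conversely, suppose that (1) and (2) hold, and let $c\ge0$ be a weight vector on $V\setminus H$. Write $z$ as a convex combination of cuts with positive coefficients. By (1), each of these cuts contains every edge of $G-R$ joining two hubs. For any other edge $e$, let $c_e$ be the least weight of an endnode outside $H$. For at least one of the cuts, say $B$, we have

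$$
\sum_{v\notin H}c(v)(1-x(v))\ \ge\ \sum_e c_e(1-z(e))\ \ge\ \sum_{e\notin B}c_e .
$$

Delete from $G-R$ a lightest non-hub endnode of each edge outside $B$. This gives a vertex $x'$ of $F_R$ with $cx'\ge cx$. Now $x\ge0$, and $F_R$ is closed under decreasing the coordinates outside $H$ towards zero. As $c\ge0$ was arbitrary, it follows that $x\in F_R$.

Thus each $F_R$ has an explicit formulation of size $O(n^3)$. Every vertex of $P(G)$ lies in some $F_R$, so (F2) completes the proof. $\square$

## 3. Construction of faces

This section is devoted to the following theorem.

**Theorem 3.1.** *Let $C_1,\dots,C_r$, $r\ge1$, be clauses in the variables $\xi_1,\dots,\xi_k$. In time polynomial in $k+r$ one can construct*

- *a plane graph $G$ with exactly $k$ hubs $v_1,\dots,v_k$, all on the boundary of one region, and with distinct further nodes $u_1,\dots,u_r$,*
- *positive integer node weights $c$, bounded by a polynomial in $k+r$, and the number $\omega=\max\{cx\mid x\in P(G)\}$,*

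*such that the face $F=\{x\in P(G)\mid cx=\omega\}$ has the following properties.*

(i) *Every vertex $x$ of $F$ satisfies $x(u_\ell)\le C_\ell(x(v_1),\dots,x(v_k))$ for all $\ell$.*

(ii) *For every $\xi\in\{0,1\}^k$, there is a vertex $x^\xi$ of $F$ with $x^\xi(v_j)=\xi_j$ for all $j$ and $x^\xi(u_\ell)=C_\ell(\xi)$ for all $\ell$.*

The essential step is Lemma 3.2, which evaluates all the clauses by a convex minimization on a grid. We then translate this minimization into a flow problem, an exact cover problem, and finally a BISP.

### 3.1. Potentials on a grid

For $\xi\in\{0,1\}^k$, put $\sigma_j=2\xi_j-1$. Let $a_{\ell j}$ be $1$ if the literal $\bar\xi_j$ occurs in $C_\ell$, $-1$ if the literal $\xi_j$ occurs in it, and $0$ otherwise. Let $q_\ell$ be the number of literals of $C_\ell$. Then

$$
\Big|\sum_j a_{\ell j}\sigma_j\Big|\le q_\ell,\qquad\text{and}\qquad \sum_j a_{\ell j}\sigma_j=q_\ell\iff C_\ell(\xi)=0. \tag{3}
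$$

We also put $a_{0j}=0$ and $q_0=0$.

The grid has one row for each clause, and row $\ell$ accumulates the sum in (3) from left to right. A variable acts only on an additional top row, where it creates a large zigzag. Each lower row follows with a smaller zigzag. Since a row is pulled up as much as it is pulled down, the partial sum that it already carries does not affect the cost.

Let $L=2r+2$, and let $A_\ell=2k(r+1-\ell)$ for $0\le\ell\le r$. For $1\le j\le k$, $0\le\ell\le r$ and $0\le t\le L$, set

$$
p_j(\ell,t)=
\begin{cases}
0 & \text{if } t\le\ell,\\
(-1)^tA_\ell & \text{if } \ell<t<L-\ell,\\
a_{\ell j} & \text{if } t\ge L-\ell .
\end{cases}
$$

The middle range is never empty. For $t\ge1$, let

$$
d_j(\ell,t)=(-1)^t\big(p_j(\ell,t)-p_j(\ell,t-1)\big).
$$

If $\ell<t\le L-\ell$, this number is $A_\ell$, $2A_\ell$ or $A_\ell\pm1$, and so it is positive. Otherwise it is zero. Since $|p_j(\ell,t)|\le A_\ell=A_{\ell-1}-2k$ for $\ell\ge 1$, we also have

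$$
(-1)^t\big(p_j(\ell-1,t)-p_j(\ell,t)\big)\ge2k\qquad\text{for }1\le\ell\le r,\ \ \ell\le t\le L-\ell. \tag{4}
$$

Let *block* $j$ be the rectangular grid with nodes $(j,\ell,t)$, where the rows $\ell=0,\dots,r$ run from top to bottom and the columns $t=0,\dots,L$ from left to right. Place the $k$ blocks side by side, identifying $(j,\ell,L)$ with $(j+1,\ell,0)$. Add a node $\rho$ on the right and join it to every node of the last column. This gives a plane graph $\Lambda$. Its edges receive capacities $\kappa$ as follows.

- The horizontal edge from $(j,\ell,t-1)$ to $(j,\ell,t)$ has capacity $d_j(\ell,t)$.
- The vertical edges of the leftmost column of $\Lambda$ have capacity $0$. All other vertical edges have capacity $2A_0+2k$.
- The edge from $(k,\ell,L)$ to $\rho$ has capacity $q_\ell$.

Call a horizontal edge *active* if it has positive capacity and is not in row 0. Its two *legs* are the vertical paths from its endnodes up to row 0. For an edge $e$ of $\Lambda$, let $w(e)$ be the number of active edges that have a leg containing $e$. In particular, $w(e)=0$ unless $e$ is vertical.

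A *potential of type $\xi$* is an integer function $h$ on the nodes of $\Lambda$ such that $h(\rho)=0$, $|h(u)-h(v)|\le\kappa(uv)$ for every edge $uv$, and

$$
h(j,0,t)-h(j,0,t-1)=\sigma_j(-1)^td_j(0,t)\qquad\text{for }1\le j\le k,\ 1\le t\le L. \tag{5}
$$

Its *cost* is $\Phi(h)=\sum_{uv}w(uv)\,|h(u)-h(v)|$. Define $h^\xi$ by $h^\xi(\rho)=0$ and

$$
h^\xi(j,\ell,t)=\sum_{i<j}a_{\ell i}\sigma_i+\sigma_j\,p_j(\ell,t). \tag{6}
$$

This agrees with the identification of the blocks, because $p_j(\ell,0)=0$ and $p_j(\ell,L)=a_{\ell j}$. The function $h^\xi$ satisfies (5) and the horizontal capacities by the definition of $d_j$. It vanishes on the leftmost column and has absolute value at most $A_0+k$. On the last column it equals the sums in (3). Hence it is a potential of type $\xi$.

Finally, let

$$
\Phi_0=\sum\big(d_j(0,t)-d_j(\ell,t)\big),
$$

where the sum runs over the active edges $(j,\ell,t-1)(j,\ell,t)$. This number does not depend on $\xi$.

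**Lemma 3.2.** *Every potential $h$ of type $\xi$ satisfies $\Phi(h)\ge\Phi_0$, with equality if and only if $h=h^\xi$.*

**Proof.** Consider an active edge $e=(j,\ell,t-1)(j,\ell,t)$, and let $\Phi_e(h)$ be the sum of $|h(u)-h(v)|$ over the edges $uv$ of its legs. Thus $\Phi=\sum_e\Phi_e$. Put $\eta=\sigma_j(-1)^t$. Using the triangle inequality, then (5), then the capacity of $e$, we obtain

$$
\begin{aligned}
\Phi_e(h)&\ge\eta\big(h(j,0,t)-h(j,\ell,t)\big)-\eta\big(h(j,0,t-1)-h(j,\ell,t-1)\big)\\
&=d_j(0,t)-\eta\big(h(j,\ell,t)-h(j,\ell,t-1)\big)\\
&\ge d_j(0,t)-d_j(\ell,t).
\end{aligned} \tag{7}
$$

Summing over $e$ gives $\Phi(h)\ge\Phi_0$.

Suppose that $\Phi(h)=\Phi_0$. Then the last inequality of (7) is tight, so $h$ and $h^\xi$ have the same difference along every active edge. The same holds along row 0 by (5), and along the other horizontal edges because their capacity is zero. Hence $h-h^\xi$ is constant on each row. The zero capacities of the leftmost column make these constants equal, and $q_0=0$ makes them zero. Thus $h=h^\xi$.

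It remains to show that (7) is tight for $h^\xi$. This is clear for the last inequality. Consider an edge of a leg of $e$, lying between rows $i-1$ and $i$ in column $t'\in\{t-1,t\}$. Since $e$ is active, $i\le\ell\le t'\le L-\ell\le L-i$. So (4) applies, and (6) yields

$$
\sigma_j(-1)^{t'}\big(h^\xi(j,i-1,t')-h^\xi(j,i,t')\big)\ge2k-2(j-1)>0 .
$$

Therefore $\eta h^\xi$ decreases down the leg in column $t$ and increases down the leg in column $t-1$. So the first inequality of (7) is tight as well. $\square$

### 3.2. From potentials to arc sets

We now use the classical correspondence between potentials in a plane graph and circulations in its dual, see [15].

Construct a plane digraph $D$ as follows. Place a node in each bounded region of $\Lambda$, a node $s_j$ above block $j$ for $j=1,\dots,k$, and a node $s_0$ below the grid. Across each edge $e$ of $\Lambda$ draw $2\kappa(e)$ parallel arcs, $\kappa(e)$ in each direction, each of cost $w(e)$. They join the nodes on the two sides of $e$. On the unbounded side we use $s_j$ if $e$ is in row 0 of block $j$, and $s_0$ otherwise.

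We call $s_1,\dots,s_k$ the *switches*, and all other nodes *ordinary*. The switches lie on the unbounded region of $D$, and the arcs incident with them have cost zero. Every node of $D$ has equal indegree and outdegree.

An arc set $Z$ is *balanced* at a node if it has equally many arcs entering and leaving that node. For an edge of $\Lambda$ traversed from $u$ to $v$, let $Z(u,v)$ be the number of arcs of $Z$ crossing it from left to right, minus the number crossing it from right to left. The set $Z$ is balanced at the nodes of all bounded regions if and only if these numbers sum to zero around each such region. Equivalently, there is a function $h$ with

$$
h(\rho)=0\qquad\text{and}\qquad h(v)-h(u)=Z(u,v)\quad\text{for every edge } uv. \tag{8}
$$

This function is unique and integral, and it respects the capacities.

Condition (5) says that, across each edge of row 0 in block $j$, the set $Z$ contains all arcs of one prescribed direction and none of the other. Changing $\xi_j$ reverses all these directions. So $\delta(s_j)$ has a partition into two sets $Z_j^0$ and $Z_j^1$ such that (5) is equivalent to

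$$
Z\cap\delta(s_j)=Z_j^{\xi_j}\qquad\text{for } j=1,\dots,k. \tag{9}
$$

Call $Z$ *admissible of type $\xi$* if it satisfies (9) and is balanced at every ordinary node. For $\ell=1,\dots,r$, fix an arc $f_\ell$ that crosses the edge from $\rho$ to $(k,\ell,L)$ from left to right.

**Lemma 3.3.**

(a) *Every admissible set has cost at least $\Phi_0$.*

(b) *An admissible set of type $\xi$ and cost $\Phi_0$ contains $f_\ell$ whenever $C_\ell(\xi)=0$.*

(c) *For every $\xi$ there is an admissible set of type $\xi$ and cost $\Phi_0$ that contains $f_\ell$ only when $C_\ell(\xi)=0$.*

**Proof.** Let $Z$ be admissible of type $\xi$, and let $h$ be given by (8). Then $h$ is a potential of type $\xi$, and the cost of $Z$ is at least $\Phi(h)$. So (a) follows from Lemma 3.2. If the cost of $Z$ is $\Phi_0$, then $h=h^\xi$. When $C_\ell(\xi)=0$, (3) gives $h(k,\ell,L)-h(\rho)=q_\ell$. This forces all $q_\ell$ arcs that cross this edge from left to right into $Z$, which proves (b).

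For (c), choose across each edge $uv$ exactly $|h^\xi(u)-h^\xi(v)|$ arcs, all in the direction required by (8). When $C_\ell(\xi)=1$, fewer than $q_\ell$ arcs in the direction of $f_\ell$ are needed, so we can avoid $f_\ell$. The resulting set has cost $\Phi_0$, satisfies (9), and is balanced at the nodes of the bounded regions. It is balanced at each switch $s_j$, because $h^\xi$ vanishes at both ends of row 0 of block $j$. Hence it is also balanced at the only remaining node, $s_0$. $\square$

### 3.3. From arc sets to exact covers

We express the balance condition by a matching gadget. It is the graph of the lozenge tilings of a trapezoid (see [7]), and we include a proof of the property that we need.

The *$q$-gadget* consists of $q$ paths. The $i$th path has $2q-i+1$ black nodes and $2q-i$ white nodes, which alternate. For $i<q$, the $t$th white node of path $i$ is joined to the $t$th black node of path $i+1$. There are also $2q$ *ports*, and the $t$th port is joined to the $t$th black node of path 1. The gadget can be drawn in a disc with its ports on the boundary in this order.

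**Lemma 3.4.** *Let $I$ be a set of ports. The $q$-gadget has a matching covering exactly $I$ and the nodes of the $q$ paths if and only if $|I|=q$.*

**Proof.** Every edge has exactly one black endnode, and there are $q$ more black nodes than white ones. So $|I|=q$ is necessary.

If $|I|=q$, match $I$ into path 1 and treat the paths in order. Suppose that exactly $q-i+1$ black nodes of path $i$ are already matched. Removing them leaves two end segments, each with an even number of nodes, and $q-i$ inner segments that begin and end with a white node. Match the first node of each inner segment into path $i+1$, and match all other nodes along path $i$. Then $q-i$ black nodes of path $i+1$ are matched. For $i=q$ there is no inner segment, and the process ends. $\square$

We define a set of *elements* and a family $\mathcal S$ of sets of elements. Each arc of $D$ is an element, drawn at its midpoint. Given an arc set $Z$, we say that an arc is *taken* by its head if it belongs to $Z$, and by its tail otherwise. A node of degree $2q$ has $q$ leaving arcs, so $Z$ is balanced at this node if and only if the node takes exactly $q$ arcs.

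Replace each ordinary node of degree $2q>0$ by a $q$-gadget whose ports are the incident arcs in cyclic order. The nodes of the gadget are elements, and its edges are two-element members of $\mathcal S$. Isolated ordinary nodes are discarded.

For a switch $s_j$, let $I_j$ be the set of arcs that it takes when $Z\cap\delta(s_j)=Z^0_j$. When $Z\cap\delta(s_j)=Z_j^1$, it takes $\delta(s_j)\setminus I_j$. For each $f\in\delta(s_j)\setminus I_j$, place a new element $f'$ between $f$ and $s_j$, and add $\{f,f'\}$ to $\mathcal S$. Also add the set

$$
S_j=I_j\cup\{f'\mid f\in\delta(s_j)\setminus I_j\}.
$$

Its size $|\delta(s_j)|$ is even and at least four.

If the head of an arc $f$ is ordinary, let $S(f)$ be the pair joining $f$ to the gadget of its head, and let its cost $\gamma(S(f))$ be the cost of $f$. All other members of $\mathcal S$ have cost zero. An *exact cover* is a subfamily of $\mathcal S$ that partitions the elements. Its *arc set* consists of the arcs that are covered by a member introduced at their head.

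**Lemma 3.5.** *The arc sets of the exact covers are precisely the admissible sets. If an exact cover has an arc set $Z$ of type $\xi$, then it has the same cost as $Z$, it contains $S_j$ if and only if $\xi_j=0$, and it contains $S(f_\ell)$ if and only if $f_\ell\in Z$.*

**Proof.** By Lemma 3.4, the inner elements of a $q$-gadget can be covered exactly, together with a given set of ports, if and only if that set has size $q$. This is the balance condition.

At a switch there are two ways to cover the elements $f'$ exactly. We may use $S_j$, which covers the arcs of $I_j$. Or we may use all pairs $\{f,f'\}$ and not $S_j$, which covers the arcs of $\delta(s_j)\setminus I_j$. These are the cases $\xi_j=0$ and $\xi_j=1$ of (9).

The choices at different nodes interact only through the requirement that each arc be covered at exactly one end. This proves the first assertion. The others follow from the definitions, since the arcs at the switches have cost zero and no $f_\ell$ is incident with a switch. $\square$

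### 3.4. The graph $G$

The last step uses the duality between odd cycles and joins in planar graphs, due to Hadlock [13] for edge deletion and to Fiorini, Hardy, Reed and Vetta [10] for node deletion.

Draw each pair of $\mathcal S$ as an edge, and each $S_j$ as a star centred at $s_j$. This drawing is planar, and all switches lie on its unbounded region. Add a node $o$ in that region and join it to every switch. For each $j$, join cyclically consecutive neighbours of $s_j$ by new edges running alongside the star, and delete $s_j$. This leaves a region $R_j$ bounded by a cycle with node set $S_j\cup\{o\}$. Outside the regions $R_j$, add edges until the graph is connected and every other region has boundary length at most three. Call the result $\Gamma$. Its nodes are the elements and $o$.

Each exact cover $\mathcal C$ gives a perfect matching $J(\mathcal C)$ of $\Gamma-o$. It consists of the edges representing the pairs of $\mathcal C$ and, for each $S_j\in\mathcal C$, the perfect matching of the path obtained by deleting $o$ from the boundary of $R_j$. By Lemmas 3.3(c) and 3.5, we can construct one exact cover. Let $J_0$ be its matching.

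Let $G$ be obtained from the dual of $\Gamma$ by replacing each dual edge $e^*$ with a path, of length three if $e\in J_0$ and of length four otherwise. Then $G$ is simple and plane. Its hubs are exactly the nodes $v_j$ dual to the regions $R_j$, and they all lie on the boundary of the region dual to $o$.

For each $S\in\mathcal S$ we *mark* one node $v_S$ of $G$. If $S=S_j$, this node is $v_j$. If $S$ is a pair represented by the edge $e$, it is an internal node of the path replacing $e^*$. Put $u_\ell=v_{S(f_\ell)}$. For $\mathcal C\subseteq\mathcal S$, let $X(\mathcal C)=\{v_S\mid S\in\mathcal C\}$.

**Proof of Theorem 3.1.** We first prove two claims.

**Claim 1.** *If $G-X(\mathcal C)$ is bipartite, then every element belongs to some member of $\mathcal C$.*

*Proof.* Each element is incident with exactly one edge of $J_0$. Hence the region of $G$ dual to it is bounded by a closed walk of odd length, which must meet $X(\mathcal C)$. The marked nodes on this walk are exactly the nodes $v_S$ for which $S$ contains the element. $\square$

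**Claim 2.** *If $\mathcal C$ is an exact cover, then $G-X(\mathcal C)$ is bipartite.*

*Proof.* Let $J=J(\mathcal C)$. The symmetric difference of $J$ and $J_0$ is a union of disjoint cycles of $\Gamma$, so its dual edges form a cut. Colour the nodes of the dual of $\Gamma$ by the two sides of this cut.

If $e\notin J$, then the ends of $e^*$ have different colours exactly when $e\in J_0$, that is, when the path replacing $e^*$ is odd. So the colouring extends properly along this path. If $e\in J$, then the path contains a node of $X(\mathcal C)$, either internally or at an end. So the colouring extends to what remains of it. $\square$

Let $N$ be the number of elements and $M=1+\sum_{S}\gamma(S)$. Since some exact cover has cost $\Phi_0$, we have $\Phi_0<M$. Set

$$
c(v_S)=M|S|+\gamma(S)\quad\text{for } S\in\mathcal S,\qquad c(v)=M(N+1)\quad\text{for unmarked } v.
$$

Let $X$ be a node set such that $G-X$ is bipartite. If $X$ contains an unmarked node, then $c(X)\ge MN+M$. Otherwise $X=X(\mathcal C)$, where $\mathcal C$ covers all elements by Claim 1. If $\mathcal C$ is not exact, then $\sum_{S\in\mathcal C}|S|\ge N+1$, and again $c(X)\ge MN+M$. If $\mathcal C$ is exact, then $c(X)$ is $MN$ plus the cost of $\mathcal C$.

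By Claim 2 and Lemmas 3.3 and 3.5, it follows that $\omega=c(V)-MN-\Phi_0$. Moreover, the vertices of $F$ are the incidence vectors of the sets $V\setminus X(\mathcal C)$, where $\mathcal C$ is an exact cover of cost $\Phi_0$. Let $x$ be such a vertex, and let the arc set $Z$ of $\mathcal C$ have type $\xi$. By Lemma 3.5, $x(v_j)=\xi_j$, and $x(u_\ell)=0$ if and only if $f_\ell\in Z$. So (i) follows from Lemma 3.3(b), and (ii) from Lemma 3.3(b) and (c).

Finally, $\Lambda$ has $O(kr^2)$ edges, with capacities $O(kr)$ and costs at most $2r$. A $q$-gadget has size $O(q^2)$, and the size of $G$ is linear in that of the drawing of $\mathcal S$. Hence the graph, the weights and the construction time are polynomially bounded in $k+r$. $\square$

**Corollary 3.6.** *For every CNF formula with $k$ variables and $r\ge1$ clauses, there is a plane graph $G$ with $(k+r)^{O(1)}$ nodes and exactly $k$ hubs, all on the boundary of one region, with the following property. Some face of $P(G)$, projected onto the coordinates of the hubs, is the convex hull of the satisfying assignments.*

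**Proof.** Take the face of $F$ on which $x(u_1)=\dots=x(u_r)=1$. By Theorem 3.1(i), each of its vertices projects to a satisfying assignment. By Theorem 3.1(ii), every satisfying assignment occurs. $\square$

## 4. Lower bounds

### 4.1. Extension complexity

**Theorem 4.1.** *Let $0<\varepsilon<1$. For every sufficiently large $k$, there is a plane graph $G$ with $k^{O(1/\varepsilon)}$ nodes and exactly $k$ hubs, all on the boundary of one region, such that*

$$
\operatorname{xc}(P(G))\ge2^{(1-\varepsilon)k}.
$$

The proof uses a submatrix of the matrix by which Fiorini et al. [11] bounded the extension complexity of the correlation polytope. To reach the base 2, we group the variables and bound the rectangles by sunflowers, in the spirit of [17]. A *sunflower* is a family of sets whose pairwise intersections all equal one set, the *core*. The parts of these sets outside the core are the *petals*. By the lemma of Erdős and Rado [8], any family of more than $m!\,t^m$ sets of size $m$ contains a sunflower with $t+1$ members.

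**Proof.** Let $b=\lceil(4/\varepsilon)\log_2k\rceil$, $m=\lfloor k/b\rfloor$ and $Q=2^b$. For large $k$ we have $m\ge2$. Divide $mb$ of the variables into $m$ groups of size $b$, and regard an assignment of these variables as a vector $z\in\{1,\dots,Q\}^m$. The other variables will occur in no clause.

For each group $i$ and value $\alpha$, take the clause that is false exactly when $z_i=\alpha$. For each pair of groups $i<j$ and values $\alpha,\beta$, take the clause that is false exactly when $z_i=\alpha$ and $z_j=\beta$. There are at most $m^2Q^2=k^{O(1/\varepsilon)}$ clauses. Let $G$ and $F$ be given by Theorem 3.1. Denote by $y_{i\alpha}$ and $y_{i\alpha j\beta}$ the affine functions $1-x(u_\ell)$ associated with these clauses.

For $U\subseteq\{1,\dots,m\}\times\{1,\dots,Q\}$, define

$$
g_U=\sum_{(i,\alpha)\notin U}y_{i\alpha}\ +\ 2\sum_{\substack{(i,\alpha),(j,\beta)\in U\\ i<j}}y_{i\alpha j\beta}\ -\ (m-1).
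$$

Identify $z$ with the $m$-element set $\{(i,z_i)\mid 1\le i\le m\}$. Let $x$ be a vertex of $F$ whose hub coordinates give the assignment $z$, and let $\nu=|z\cap U|$. By Theorem 3.1(i),

$$
g_U(x)\ge(m-\nu)+\nu(\nu-1)-(m-1)=(\nu-1)^2 .
$$

Hence $g_U$ is nonnegative on $F$. By Theorem 3.1(ii), for every $z$ there is a vertex at which equality holds for all $U$.

Now apply (F1) and (F3) to the matrix with entries $(|z\cap U|-1)^2$. Its support is the union of at most $\operatorname{xc}(P(G))+1$ rectangles $\mathcal A\times\mathcal B$. None of them contains a pair $(z,U)$ with $|z\cap U|=1$, and together they contain all pairs with $z\cap U=\emptyset$.

Choose $U$ at random, including each point independently with probability $1/m$. Fix one of the rectangles $\mathcal A\times\mathcal B$, and for $z\in\mathcal A$ let

$$
\mu(z)=\Pr[\,U\in\mathcal B\text{ and }z\cap U=\emptyset\,].
$$

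Put $t=4m^2b$.

**Claim.** *At most $m!\,t^m$ members $z$ of $\mathcal A$ satisfy $\mu(z)>Q^{-m}$.*

*Proof.* Otherwise these members contain a sunflower $z^0,\dots,z^t$. Its petals have a common size $p$ with $1\le p\le m$. If $U\in\mathcal B$ and $z^0\cap U=\emptyset$, then $U$ misses the core. So none of the petals of $z^1,\dots,z^t$ contains exactly one point of $U$. A given petal contains exactly one point of $U$ with probability

$$
\frac pm\Big(1-\frac1m\Big)^{p-1}\ge\frac1{4m},
$$

and these events are independent because the petals are disjoint. Hence $\mu(z^0)\le e^{-t/(4m)}=e^{-mb}<Q^{-m}$, a contradiction. $\square$

By the claim, $\sum_{z\in\mathcal A}\mu(z)\le m!\,t^m+1\le2(mt)^m$. On the other hand, each of the $Q^m$ sets $z$ misses $U$ with probability $(1-1/m)^m\ge1/4$. Summing over the rectangles, we get

$$
\operatorname{xc}(P(G))+1\ge\frac18\Big(\frac{Q}{4m^3b}\Big)^m .
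$$

Since $4m^3b\le k^3$, $mb\ge k-b$ and $m\log_2k\le\varepsilon k/4$, the binary logarithm of the right-hand side is at least $k-b-\frac34\varepsilon k-3$. For large $k$ this exceeds $(1-\varepsilon)k+1$, and the theorem follows. $\square$

For fixed $\varepsilon$ these graphs have size polynomial in $k$. So the base 2 in Theorem 2.1 cannot be lowered, whatever polynomial in $n$ is allowed.

### 4.2. Running time

We use two hypotheses of Impagliazzo and Paturi [14] on formulas in $k$ variables. The Exponential Time Hypothesis (ETH) implies that 3-SAT cannot be solved in time $2^{o(k)}$. The Strong Exponential Time Hypothesis (SETH) implies that, for every $\varepsilon>0$, satisfiability of CNF formulas with $r$ clauses cannot be decided in time $(2-\varepsilon)^k(k+r)^{O(1)}$.

**Theorem 4.2.** *Consider the BISP with weights in $\{1,\dots,n\}$, in $n$-node plane graphs whose $k$ hubs lie on the boundary of one region.*

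(i) *Under SETH, for no $\varepsilon>0$ can it be solved in time $(2-\varepsilon)^kn^{O(1)}$.*

(ii) *Under ETH, it cannot be solved in time $2^{o(k)}n^{o(k/\log k)}$. In particular, it cannot be solved in time $2^{o(k)}n^{O(1)}$ or $n^{O(\sqrt k)}$.*

**Proof.** Given a formula with $k$ variables and $r$ clauses, construct $G$, $c$ and $\omega$ as in Theorem 3.1, and increase the weight of each $u_\ell$ by one. A solution now has weight at most $\omega+r$. Equality holds exactly when it lies in $F$ and contains every $u_\ell$. By Theorem 3.1, such a solution exists if and only if the formula is satisfiable.

Add isolated nodes of weight one until no weight exceeds the number $n$ of nodes. This changes the optimum by a known amount, and $n=(k+r)^{O(1)}$. So (i) follows. For (ii), a 3-CNF formula has $O(k^3)$ distinct clauses. Hence $n=k^{O(1)}$, and the stated running time would be $2^{o(k)}$. $\square$

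## 5. Concluding remarks

We have determined how the weighted BISP and its polytope depend on the number of hubs of a planar graph. Up to factors $2^{o(k)}n^{O(1)}$, the cost of $k$ hubs is $2^k$, unconditionally for linear extended formulations and under SETH for algorithms. By Corollary 3.6, the faces of these polytopes can impose an arbitrary Boolean condition on the hubs.

Two cases remain open. First, our hubs have degree $\Theta(kr^2)$, so the lower bounds do not apply to planar graphs of maximum degree four, the degree bound of the via minimization instances in [12]. Second, Theorem 4.2 does not cover unit weights. In that case, deleting all hubs and solving the rest optimally loses at most $k$, whereas our construction needs each hub to control a much larger amount of weight. It would be interesting to know whether an algorithm subexponential in $k$ exists in either case.
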